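# A Smoothed Functional Algorithm with the Exact Minimax Constant for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a three times differentiable, possibly non-convex function on $\mathbb R^d$ from $N$ noisy function values. Mondal, Prashanth and Bhatnagar gave an asymptotic normality theorem at rate $N^{-1/3}$ for an algorithm with truncated Cauchy perturbations, and compared its asymptotic mean squared error (AMSE) with those of two other schemes. We find the best constant available to any adaptive algorithm, together with an algorithm that attains it.

For objectives with a Lipschitz Laplacian, or a Hessian that is Lipschitz in the Frobenius norm, our upper and lower bounds on the minimax AMSE agree up to a factor $1+O(d^{-2/3})$. We also give an explicit formula for the smallest error that can be guaranteed with probability $1-p$. For the first class it is exact whenever $d+\log(1/p)\to\infty$. Under the entrywise bound on third derivatives used by Mondal et al., it is exact in every dimension as $p\to0$. The lower bounds rest on a radial extension of Euler's cubic spline.

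## 1 Introduction

We consider the stochastic optimization problem

$$
\text{find } x^*=\arg\min_{x\in\mathbb R^d}\{f(x)=\mathbb E\,F(x,\xi)\}. \tag{1}
$$

Only values of $F$ are observed, and each evaluation carries fresh noise.

Kiefer and Wolfowitz [11] approached (1) by stochastic approximation with finite differences. Later schemes perturb all coordinates at once. Examples are simultaneous perturbation stochastic approximation (SPSA) [20], the Gaussian smoothed functional (GSF) scheme, and the spherical scheme of [9]. With three derivatives, all of them have mean squared error of order $N^{-2/3}$. They are therefore compared through the leading constant, the AMSE [4, 19].

Mondal, Prashanth and Bhatnagar [15] proposed the truncated Cauchy smoothed functional (TCSF) algorithm. Their theoretical case for its rate is their Theorem 2, a normal limit for $N^{1/3}(x_N-x^*)$, followed by a comparison of the resulting AMSE with those of GSF and SPSA. We strengthen this by comparing against all algorithms. Such a comparison must be uniform over a class of objectives, since for one fixed $C^3$ function, higher-order differences [7] make the AMSE arbitrarily small.

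**Our contributions.** Throughout, $N\to\infty$ is the first limit taken.

*(a) Asymptotic convergence rate.* We prove asymptotic normality and uniform error bounds for an averaged two-evaluation algorithm that needs no knowledge of the Hessian (Theorem 1). Over objectives with a Lipschitz Laplacian, the worst-case AMSE of TCSF is more than $2.72$ times ours, for any choice of its tuning constants.

*(b) The minimax AMSE.* No adaptive algorithm improves on ours by more than a factor $1+O(d^{-2/3})$ (Theorem 2). For example, if the Hessian is $\rho$-Lipschitz in the Frobenius norm and the noise variance is at most $\sigma^2$, then

$$
\inf_{\text{algorithms}}\ \sup_f\ \mathbb E\|\nabla f(\hat x)\|^2=\big(1+O(d^{-2/3})\big)\;3d\Big(\frac{\rho\sigma^2}{4N}\Big)^{2/3}.
$$

*(c) The minimax confidence radius.* We determine the exact joint dependence of the error on the dimension and the confidence level (Theorem 3). Under the assumption $|\partial^3_{ijk}f|\le B_1$ of [15], the smallest bound on $\|\nabla f(\hat x)\|$ that can hold with probability $1-p$ is, in every dimension,

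$$
(1+o(1))\Big(\frac{9B_1d^{3/2}\sigma^2\log(1/p)}{4N}\Big)^{1/3}\qquad\text{as }p\to0 .
$$

**Comparison to related works.** The optimal exponent of $N$ goes back to Chen [3] and Polyak and Tsybakov [18]. The closest result to ours is that of Yu, Wang, Huang, Lei and Lee [21]. For $\lambda$-strongly convex objectives with a Frobenius-Lipschitz Hessian, they show that the minimax optimization error has order $\rho^{2/3}dN^{-2/3}/\lambda$. We find the constant in this rate for large $d$. We additionally assume bounds on the Hessian and on fourth noise moments, but neither enters the constant. Akhavan et al. [1] and Loginov et al. [14] study minimax rates at general orders of smoothness. To our knowledge, none of these works identifies an exact constant.

Constants have been optimized within particular families of algorithms: over SPSA perturbation laws by Sadegh and Spall [19], and over averaging weights by Dippon and Renz [5]. Our algorithm combines known estimators [9, 11] with iterate averaging [5, 17]. The main new ingredient is the matching lower bound.

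That bound draws on nonparametric statistics. Gaussian priors concentrated near a sphere are Pinsker's device [16]. Exact constants from extremal functions are due to Korostelev [13] and Donoho [6], and Euler splines are the extremal functions in Kolmogorov's inequality [12]. Here the design is adaptive and ranges over all of $\mathbb R^d$. We therefore need a $d$-parameter family that is extremal against every query point at once.

Section 2 describes the estimator and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Gradient estimation with spherical and coordinate perturbations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Delta$ for the Laplacian.

**Definition 1.** We use three smoothness classes of functions $f\in C^3(\mathbb R^d)$. Each comes with a perturbation law and a bias coefficient $A$.

| Class | Condition | $u$ is uniform on | $A$ |
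|---|---|---|---|
| Lap | $\lVert\nabla\Delta f\rVert\le\Lambda$ | the unit sphere | $\Lambda/(2(d+2))$ |
| Fro | $\lVert\nabla^2f(x)-\nabla^2f(y)\rVert_F\le\rho\lVert x-y\rVert$ | the unit sphere | $\rho\sqrt d/(2(d+2))$ |
| Ent | $\lvert\partial^3_{ijk}f\rvert\le B_1$ for all $i,j,k$ | $\{\pm e_1,\dots,\pm e_d\}$ | $B_1\sqrt d/6$ |

The class Lap contains Fro when $\Lambda=\sqrt d\,\rho$, and contains Ent when $\Lambda=d^{3/2}B_1$. It is the natural class for smoothed functional schemes, because the leading bias of a rotation-invariant scheme such as TCSF or GSF is a multiple of $\nabla\Delta f$.

For $\delta>0$, define

$$
G(x,u,\delta)=d\,\frac{F(x+\delta u,\xi^+)-F(x-\delta u,\xi^-)}{2\delta}\,u. \tag{2}
$$

Let $m_\delta(x)$ be its mean and $\beta_\delta=m_\delta-\nabla f$ its bias. Both perturbation laws satisfy $\mathbb E\,uu^T=\mathbb I/d$.

**Proposition 1.** *Let $f$ belong to one of the three classes, with $\|\nabla^2f\|\le L$. Then $\|\beta_\delta\|\le A\delta^2$. Moreover, $\beta_\delta$ is $C\delta$-Lipschitz with $C=C(d,A)$, and the Jacobian of $m_\delta$ is $(dL/\delta)$-Lipschitz.*

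*Proof.* The Jacobian is $\frac d{2\delta}\mathbb E[u(\nabla f(x+\delta u)-\nabla f(x-\delta u))^T]$, which gives the last claim.

For coordinate perturbations,

$$
\beta_\delta(x)_i=\frac1{2\delta}\int_{-\delta}^\delta\big(\partial_if(x+te_i)-\partial_if(x)\big)\,dt .
$$

Taylor's formula bounds this by $B_1\delta^2/6$, and bounds its partial derivatives by $B_1\delta$.

For spherical perturbations it suffices to treat Lap. By the divergence theorem, $m_\delta(x)=\mathbb E\nabla f(x+\delta U)$ with $U$ uniform in the unit ball. The function $\omega(U)=(1-\|U\|^2)/2$ vanishes on the sphere and has gradient $-U$. Integration by parts therefore gives

$$
\beta_\delta(x)=\int_0^\delta\mathbb E[\nabla^2f(x+rU)U]\,dr=\int_0^\delta r\,\mathbb E[\omega(U)\nabla\Delta f(x+rU)]\,dr. \tag{3}
$$

Since $\omega\ge0$ and $\mathbb E\,\omega(U)=1/(d+2)$, the bias bound follows. The last integrand is a convolution. Differentiating its kernel shows that its Jacobian is $\mathbb E[\nabla\Delta f(x+rU)U^T]$, whose norm is at most $\Lambda$. ∎

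For Fro, the bias bound appears in [21].

> **Algorithm 1 (averaged smoothed functional algorithm).**
>
> **Input:** a budget $N$ and a constant $\delta_0>0$. Put $n=\lfloor N/2\rfloor$, $x_1=0$ and $\gamma_k=k^{-9/10}$.
>
> Use either the *fixed* schedule $\delta_k=\delta_0N^{-1/6}$ or the *anytime* schedule $\delta_k=\delta_0(2k)^{-1/6}$.
>
> **For** $k=1,\dots,n$: draw a fresh $u_k$ and set $x_{k+1}=x_k-\gamma_kG(x_k,u_k,\delta_k)$.
>
> **Output:** $\bar x=\frac1n\sum_{k=1}^nx_k$.

The anytime schedule does not require $N$ in advance.

## 3 Convergence Results

### 3.1 Asymptotic convergence

Fix $0<\lambda<L$, $\sigma>0$ and $\mu_4\ge3\sigma^4$.

**Assumption 1.** We have $\|\nabla^2f\|\le L$, and there is $x^*$ with $\|x^*\|\le1$ such that $\langle\nabla f(x),x-x^*\rangle\ge\lambda\|x-x^*\|^2$ for all $x$.

**Assumption 2.** A query at $z$ returns $f(z)+\eta$. Conditionally on everything generated before this answer, $\eta$ has mean zero, variance at most $\sigma^2$, and fourth moment at most $\mu_4$.

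Assumption 1 is a quantitative form of the hypothesis in [15, Theorem 2] that the stationary point is unique. It does not imply convexity. We do not assume that the iterates are bounded.

Write $H=\nabla^2f(x^*)$. Below, $\sup$ ranges over the functions of the chosen class that satisfy Assumption 1, and over all noise satisfying Assumption 2.

Let $(\kappa_1,\kappa_2)=(1,1)$ for the fixed schedule and $(3/2,3/4)$ for the anytime schedule. Put

$$
b_0=\kappa_1A\delta_0^2,\qquad v_0=\kappa_2d\sigma^2/\delta_0^2 .
$$

**Theorem 1 (Asymptotic normality and uniform bounds).** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following.*

*(a) For a fixed $f$ in Lap, with conditional noise variance equal to $\sigma^2$,*

$$
N^{1/3}(\bar x-x^*)\ \xrightarrow{\ dist\ }\ \mathcal N\Big(-\frac{\kappa_1\delta_0^2}{2(d+2)}H^{-1}\nabla\Delta f(x^*),\ v_0H^{-2}\Big).
$$

*(b) In each class, $\limsup_NN^{2/3}\sup\mathbb E\|\nabla f(\bar x)\|^2\le b_0^2+dv_0$.*

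*(c) In each class, for $r>0$ and $Z\sim\mathcal N(0,\mathbb I)$,*

$$
\limsup_N\ \sup\mathbb P\big(N^{1/3}\|\nabla f(\bar x)\|\ge r\big)\le2\max_{\|\beta\|\le b_0}\mathbb P\big(\|\beta+\sqrt{v_0}Z\|\ge r\big).
$$

*Proof.* See Section 4.1. ∎

### 3.2 Minimax optimality

An *algorithm* is now any measurable, possibly randomized rule that makes $N$ adaptive queries anywhere in $\mathbb R^d$ and returns a point $\hat x$. It may know all the constants above. Define

$$
M_N=\inf_{\text{alg}}\sup\mathbb E\|\nabla f(\hat x)\|^2 .
$$

For $p\in(0,1/2]$, let $r_N(p)$ be the infimum of those $r$ for which some algorithm has $\sup\mathbb P(\|\nabla f(\hat x)\|>r)\le p$. Put

$$
D=Ad^2\sigma^2,\qquad C^*=3(D/2)^{2/3}.
$$

Let $j_d^2$ be the first Dirichlet eigenvalue of the unit ball of $\mathbb R^d$. Then $j_d$ is the first positive zero of the Bessel function of order $d/2-1$, and it is classical that $j_d=d/2+O(d^{1/3})$. The test function $1-\|x\|^2$ gives $j_d^2\le d(d+4)/2$.

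**Theorem 2 (Minimax AMSE).** *For Lap and every $d\ge1$,*

$$
\Big(\frac d{2j_d}\Big)^{2/3}C^*\le\liminf_NN^{2/3}M_N\le\limsup_NN^{2/3}M_N\le C^*.
$$

*The factor on the left is $1-O(d^{-2/3})$ and is never below $10^{-1/3}$. For Fro, the same holds with the lower bound multiplied by $\big(\frac{(d+2)^2}{d(d+24)}\big)^{1/3}$.*

*Algorithm 1 achieves the upper bound with the fixed schedule and $\delta_0^6=d^2\sigma^2/(2A^2)$.*

*Proof.* See Section 4.2. ∎

For the next result, define

$$
J(c)=\frac{c-1}{3-c}-\frac12\log c .
$$

This is an increasing bijection from $[1,3)$ to $[0,\infty)$.

**Theorem 3 (Minimax confidence radius).** *Let $\ell=\log(1/p)$, and let $c\in(1,3)$ solve $J(c)=\ell/d$. Then both $\liminf_NN^{1/3}r_N(p)$ and $\limsup_NN^{1/3}r_N(p)$ equal*

$$
(1+o(1))\ \sqrt{3c}\,\Big(\frac D{3-c}\Big)^{1/3} \tag{4}
$$

*in each of the following cases:*

1. *Lap, as $d+\ell\to\infty$;*
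2. *Fro, as $d\to\infty$, uniformly in $p$;*
3. *Ent, as $\ell/d\to\infty$.*

*The $o(1)$ is bounded in terms of $d$ and $p$ alone. Algorithm 1 attains (4) with the fixed schedule and a suitable $\delta_0$.*

*Proof.* See Section 4.2. ∎

When $\ell\ll d$, the square of (4) reduces to $C^*$. When $\ell\gg d$, (4) reduces to $3(D\ell/(2d))^{1/3}$, which for Ent is the formula in contribution (c).

**Remark 1 (Other error criteria).** Assumption 1 gives $\lambda\|x-x^*\|\le\|\nabla f(x)\|$. We prove the lower bounds for the smaller of these quantities, using only $\lambda$-strongly convex $C^\infty$ functions and independent Gaussian noise. Hence Theorems 2 and 3 also hold for $\lambda\|\hat x-x^*\|$. In particular, the constant for the AMSE of the parameter, which is the criterion of [15], is $C^*/\lambda^2$.

For $\lambda$-strongly convex $f$, the quantity $\sqrt{2\lambda(f(x)-f(x^*))}$ lies between the two. The constant for the optimization error is therefore $C^*/(2\lambda)$.

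**Remark 2 (Unknown budget).** The minimum of $b_0^2+dv_0$ over $\delta_0$ is $(\kappa_1\kappa_2)^{2/3}C^*$. So the anytime schedule costs only a factor $(9/8)^{2/3}<1.09$.

**Remark 3 (Comparing with TCSF and GSF).** Consider a rotation-invariant perturbation $u$ with $R=\|u\|$, and multiply the balanced difference quotient by $W(R)u$, where $W\ge0$. TCSF has $W=(d+1)/(1+R^2)$, and GSF has $W=1$.

The mean of this estimator is $c_2\nabla f$ plus a bias, where $c_2=\mathbb E[WR^2]/d$. After division by $c_2$, its leading bias is $\mathbb E[WR^4]/\mathbb E[WR^2]$ times that of the spherical estimator (2). Its noise variance is $\mathbb E[W^2R^2]/(\mathbb E[WR^2])^2$ times that of (2). By Hölder's inequality, the product of these factors satisfies

$$
K=\frac{\mathbb E[WR^4]\,\mathbb E[W^2R^2]}{(\mathbb E[WR^2])^3}\ge1,
$$

with equality only when $R$ is constant. Thus $K>1$ for TCSF, and $K=1+2/d$ for GSF.

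The class Lap contains objectives with $\|\nabla\Delta f(x^*)\|=\Lambda$ and $H=\lambda'\mathbb I$, with $\lambda'$ arbitrarily close to $\lambda$. To obtain one, take $\|\theta\|=3b$ in (9) below and add the linear term that moves the minimizer to the origin.

On such an objective, use the gains $\gamma_0/k$ and radii $\delta_0k^{-1/6}$ of [15]. The rate $N^{-1/3}$ requires $t=\gamma_0c_2\lambda'>1/3$. In Fabian's limit law [8], the recursion multiplies the bias by $t/(t-1/3)$ and the variance by $t^2/(2t-2/3)$. The product of these two factors is at least $9/8$.

The worst-case AMSE is therefore at least $(9K/8)^{2/3}C^*/\lambda^2$ with balanced differences. The one-sided differences of TCSF have four times the noise variance, which gives at least

$$
(9K/2)^{2/3}C^*/\lambda^2>2.72\,C^*/\lambda^2 .
$$

The comparison in [15] uses the same gain and covariance terms for all perturbation laws. Here we have kept their dependence on the law.

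**Remark 4 (Comparing with SPSA).** Suppose that all third partial derivatives equal $B_1$ near $x^*$. The bias of (2) then has norm $A\delta^2\,\mathbb E\langle\mathbf 1,u\rangle^4$, with $A=B_1\sqrt d/6$. The last factor is $1$ for coordinate perturbations, $3d/(d+2)$ for the sphere, and $3-2/d$ for SPSA signs scaled to unit length. The noise covariances coincide. This is why coordinate perturbations are the right choice for Ent.

## 4 Convergence proofs

### 4.1 Asymptotic convergence proofs

In this subsection, $C$ may depend on $d$, $\delta_0$ and the constants in the assumptions and class definitions. It does not depend on $N$, $f$ or the noise.

Write $y_k=x_k-x^*$ and $G_k=G(x_k,u_k,\delta_k)$, and let $\mathcal F_k$ be the history before $u_k$ is drawn. Let $\zeta_k$ be half the difference of the two noise terms at step $k$. Given $\mathcal F_k$ and $u_k$, it is centered, has variance at most $\sigma^2/2$, and has a bounded fourth moment.

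**Lemma 1.** *Define*

$$
\bar\beta=\frac1n\sum_{k\le n}\beta_{\delta_k}(x^*),\qquad S=\frac dn\sum_{k\le n}\frac{\zeta_ku_k}{\delta_k}.
$$

*Then both $H\bar y$, where $\bar y=\bar x-x^*$, and $\nabla f(\bar x)$ differ from $-\bar\beta-S$ by at most $Cn^{-23/60}$ in $L^2$.*

*Proof.* The noiseless difference quotient in (2) is at most $L(\|y_k\|+\delta_k)$ in absolute value. Hence $\mathbb E[\|G_k\|^4\mid\mathcal F_k]\le C(\|y_k\|^4+\delta_k^{-4})$.

Expand $\|y_k-\gamma_kG_k\|^4$ and use Assumption 1 and Proposition 1:

$$
\mathbb E[\|y_{k+1}\|^4\mid\mathcal F_k]\le(1-4\lambda\gamma_k+C\gamma_k^2)\|y_k\|^4+C\gamma_k\delta_k^2\|y_k\|^3+C\frac{\gamma_k^2}{\delta_k^2}\|y_k\|^2+C\frac{\gamma_k^4}{\delta_k^4}.
$$

Put $t_k=\gamma_k^2/\delta_k^4$. Both schedules have $\delta_k^6\le C/k$ for $k\le n+1$, so $\delta_k^8\le Ct_k$. Young's inequality gives

$$
\mathbb E\|y_{k+1}\|^4\le(1-2\lambda\gamma_k+C\gamma_k^2)\,\mathbb E\|y_k\|^4+C\gamma_kt_k .
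$$

We have $t_k/t_{k+1}\le1+C/k=1+o(\gamma_k)$, and $t_1$ is bounded below. Induction therefore yields

$$
\|y_k\|_{L^4}\le Ck^{-9/20}/\delta_k\le Ck^{-9/20}n^{1/6},\qquad k\le n+1. \tag{5}
$$

Since $G_k=(y_k-y_{k+1})/\gamma_k$, summation by parts and (5) give

$$
\Big\|\frac1n\sum_kG_k\Big\|_{L^2}\le\frac Cn\Big(n^{9/10}\|y_{n+1}\|_{L^2}+\sum_kk^{-1/10}\|y_k\|_{L^2}\Big)\le Cn^{-23/60}. \tag{6}
$$

Next write $G_k=m_{\delta_k}(x_k)+d\zeta_ku_k/\delta_k+E_k$. The $E_k$ are martingale differences with $\|E_k\|\le C(\|y_k\|+\delta_k)$. By (5), their average is $O(n^{-1/2})$ in $L^2$.

Finally, Proposition 1 implies

$$
\|m_\delta(x^*+y)-\beta_\delta(x^*)-Hy\|+\|\nabla f(x^*+y)-Hy\|\le C\big(\delta\|y\|+\|y\|^2/\delta\big). \tag{7}
$$

Apply (7) to $(\delta_k,y_k)$ and average over $k$. By (5), the resulting error is $O(n^{-2/5})$ in $L^2$. Together with (6), this proves the claim for $H\bar y$.

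By (5), $\|\bar y\|_{L^4}\le Cn^{-9/20+1/6}$. Applying (7) to $(\delta_n,\bar y)$ gives the claim for $\nabla f(\bar x)$. ∎

#### Proof of Theorem 1

The error in Lemma 1 is $o(N^{-1/3})$. The vector $\bar\beta$ is deterministic, $S$ is centered, and

$$
N^{1/3}\|\bar\beta\|\le b_0+o(1),\qquad\frac{N^{2/3}}{n^2}\sum_{k\le n}\frac{d\sigma^2}{2\delta_k^2}\to v_0 .
$$

The conditional covariance of $d\zeta_ku_k/\delta_k$ is at most $\frac{d\sigma^2}{2\delta_k^2}\mathbb I$. This proves (b).

The fourth moments of the increments of $N^{1/3}S$ sum to $O(1/n)$. When the variance equals $\sigma^2$, the martingale central limit theorem gives $N^{1/3}S\to\mathcal N(0,v_0\mathbb I)$. By (3), $\beta_\delta(x^*)/\delta^2\to\nabla\Delta f(x^*)/(2(d+2))$ as $\delta\to0$. This proves (a).

For (c), take a sequence of instances that realizes the upper limit. Pass to a subsequence on which $-N^{1/3}\bar\beta\to\beta$, where $\|\beta\|\le b_0$. Define

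$$
\Gamma_k=\frac{d\sigma^2}{2\delta_k^2}\mathbb I-\operatorname{Cov}\Big(\frac{d\zeta_ku_k}{\delta_k}\,\Big|\,\mathcal F_k\Big)\succeq0,\qquad S'=\frac1n\sum_k\Gamma_k^{1/2}Z_k,
$$

where the $Z_k$ are independent standard Gaussian vectors, independent of the run.

The martingale central limit theorem, applied to $S+S'$, shows that $N^{1/3}(\nabla f(\bar x)-S')\to\mathcal N(\beta,v_0\mathbb I)$. Given the run, $S'$ is symmetric. Hence $\|\nabla f(\bar x)-S'\|\ge\|\nabla f(\bar x)\|$ with conditional probability at least $1/2$. The portmanteau theorem now gives (c). ∎

### 4.2 Minimax optimality proofs

#### The least favorable objectives

Euler's cubic spline equals $t-t^3/3$ on $[-1,1]$ and changes sign under translation by $2$. It is odd and $C^2$, and its second derivative is $2$-Lipschitz.

Let $\psi$ be its convolution with an even smooth probability density supported in $[-1/N,1/N]$. Then $\psi$ is odd and smooth, and

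$$
|\psi|\le\tfrac23,\qquad|\psi''|\le2,\qquad|\psi'''|\le2,\qquad\psi'(0)\to1\ \text{ as }N\to\infty. \tag{8}
$$

**Lemma 2.** *For $\theta\in\mathbb R^d$, the function $g_\theta(x)=\langle\theta,x\rangle\psi(\|x\|)/\|x\|$ is smooth. At every point, and for every unit vector $w$,*

$$
\|\nabla^2g_\theta\|\le3\|\theta\|,\qquad\|\nabla\Delta g_\theta\|\le\tfrac23(d+2)\|\theta\|,\qquad\|\partial_w\nabla^2g_\theta\|_F\le\tfrac23\sqrt{d+24}\,\|\theta\| .
$$

*Proof.* Let $q(r)=\psi(r)/r=\int_0^1\psi'(tr)\,dt$. This function is smooth and even, so $g_\theta$ is smooth. By (8),

$$
|q'|\le1,\qquad|q''|\le\tfrac23,\qquad|q'(r)/r|\le\tfrac23 .
$$

By continuity we may assume $r=\|x\|>0$. Put $e=x/r$.

If $\varphi(0)=0$ and $|\varphi'|\le\kappa$, then $x\mapsto\langle\theta,e\rangle\varphi(r)$ has gradient of norm at most $\kappa\|\theta\|$. Indeed, that gradient multiplies the component of $\theta$ along $e$ by $\varphi'(r)$, and the orthogonal component by $\varphi(r)/r$.

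Direct differentiation gives

$$
\Delta g_\theta=\langle\theta,e\rangle\big(\psi''(r)+(d-1)q'(r)\big).
$$

The preceding observation applies with $\kappa=2+\frac23(d-1)=\frac23(d+2)$. This proves the second bound.

Write $w=a_1e+a_2e'$, where $e'\perp e$ is a unit vector and $a_1^2+a_2^2=1$. If $d=1$, omit the second term. Along the line $x+tw$, the first three derivatives of $r$ at $t=0$ are $a_1$, $a_2^2/r$ and $-3a_1a_2^2/r^2$. Using $\psi''=rq''+2q'$ and $\psi'''=rq'''+3q''$, we obtain

$$
\partial_w^2g_\theta=\langle\theta,e\rangle(\psi''a_1^2+q'a_2^2)+2\langle\theta,e'\rangle q'a_1a_2,
$$

$$
\partial_w^3g_\theta=a_1\langle\theta,e\rangle(\psi'''a_1^2+3q''a_2^2)+a_2\langle\theta,e'\rangle\big(3q''a_1^2+3(q'/r)a_2^2\big).
$$

The first line gives the Hessian bound. Both parentheses in the second line are at most $2$ in absolute value, so $|\partial_w^3g_\theta|\le2\|\theta\|$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal. Hence $\|\partial_w\nabla^2g_\theta\|\le2\|\theta\|$.

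On vectors orthogonal to $\theta$ and $x$, the matrix $\nabla^2g_\theta(x)$ acts as the scalar $\langle\theta,e\rangle q'(r)$. So on vectors orthogonal to $\theta$, $x$ and $w$, the matrix $\partial_w\nabla^2g_\theta$ acts as the derivative of that scalar in direction $w$. By the observation with $\varphi=q'$, this derivative is at most $\frac23\|\theta\|$ in absolute value.

At most three eigenvalues remain, and each is at most $2\|\theta\|$ in absolute value. The squared Frobenius norm is therefore at most $\big(\frac49d+3(4-\frac49)\big)\|\theta\|^2=\frac49(d+24)\|\theta\|^2$. ∎

#### Reduction to adaptive linear regression

In a *linear experiment with parameters $(m,v)$*, a vector $\theta\in\mathbb R^m$ is unknown. Vectors $V_1,\dots,V_N$ are chosen adaptively, and one observes $Y_t=\langle\theta,V_t\rangle+\eta_t$ with independent $\eta_t\sim\mathcal N(0,\sigma^2)$. Every run must satisfy

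$$
\operatorname{tr}\mathcal I\le\frac{4m}{9v},\qquad\text{where }\ \mathcal I=\sigma^{-2}\sum_tV_tV_t^T .
$$

We count internal randomness as part of the data.

Set $A_-=A$ for Lap and Ent, and $A_-=\rho/(2\sqrt{d+24})$ for Fro. Let $D_-=A_-d^2\sigma^2$. For a constant $h_0>0$, put

$$
h=h_0N^{-1/6},\qquad b=A_-h^2,\qquad v=\frac{d\sigma^2}{Nh^2}.
$$

Then $b\,dv=D_-/N$. The ratio $b^2/v$ does not depend on $N$, and the choice of $h_0$ can give it any positive value.

**Lemma 3.** *Let $m=d$ for Lap and Fro, and $m=1$ for Ent. For large $N$, the class contains $\lambda$-strongly convex functions $f_\theta$ satisfying Assumption 1, indexed by $\theta\in\mathbb R^m$ with $\|\theta\|\le3b$, that have the following property.*

*Any algorithm, run on $f_\theta$ with Gaussian noise, defines a linear experiment with parameters $(m,v)$ and an estimator $\hat\theta$ such that*

$$
\|\hat\theta-\theta\|\le\lambda\|\hat x-x^*\|+o(N^{-1/3}),
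$$

*uniformly in $\theta$ and in the algorithm.*

*Proof.* For Lap and Fro, let $V(x)=h\psi(\|x\|/h)\,x/\|x\|$. For Ent, let $V(x)=h\psi(\langle\mathbf 1,x\rangle/h)/\sqrt d$. Define

$$
f_\theta(x)=\tfrac12(\lambda+Ch)\|x\|^2-\langle\theta,V(x)\rangle. \tag{9}
$$

In the first case, $\langle\theta,V(x)\rangle=hg_\theta(x/h)$. Lemma 2 and $\|\theta\|\le3A_-h^2$ give

$$
\|\nabla\Delta f_\theta\|\le2(d+2)A_-,\qquad\|\partial_w\nabla^2f_\theta\|_F\le2\sqrt{d+24}\,A_- .
$$

These bounds equal $\Lambda$ for Lap and $\rho$ for Fro, respectively. In the second case, each third partial derivative is at most $2|\theta|/(\sqrt d\,h^2)\le B_1$ in absolute value.

In both cases, the Hessian of $\langle\theta,V\rangle$ is $O(h)$ uniformly. For a suitable constant $C$ and large $N$,

$$
\lambda\mathbb I\preceq\nabla^2f_\theta\preceq(\lambda+2Ch)\mathbb I\preceq L\mathbb I .
$$

In the first case, $\nabla f_\theta(0)=-\psi'(0)\theta$. Hence $\lambda x^*=\theta+o(h^2)$, and we take $\hat\theta=\lambda\hat x$. In the second case, $\lambda x^*=\theta\mathbf 1/\sqrt d+o(h^2)$, and we take $\hat\theta=\lambda\langle\mathbf 1,\hat x\rangle/\sqrt d$. In particular, $\|x^*\|\le1$ for large $N$.

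Subtracting each answer from the known quadratic term gives linear observations. These are defined for every $\theta\in\mathbb R^m$. By (8), $\|V(x)\|^2\le4mh^2/(9d)$ for all $x$, which gives the trace constraint. ∎

**Lemma 4.** *In any linear experiment with parameters $(m,v)$, every estimator satisfies the following for $b>0$.*

*(a)*

$$
\sup_{\|\theta\|\le3b}\mathbb E_\theta\|\hat\theta-\theta\|^2\ge\frac94\Big(\frac1{mv}+\frac{j_m^2}{m^2b^2}\Big)^{-1}.
$$

*(b) Fix $c\in[1,3)$ and $\epsilon\in(0,1)$, and suppose that $mv=(3-c)b^2$. As $m\to\infty$, uniformly over experiments and estimators,*

$$
\sup_{\|\theta\|\le3(1+\epsilon)b}\mathbb P_\theta\big(\|\hat\theta-\theta\|\ge(1-\epsilon)\sqrt{3c}\,b\big)\ge e^{-mJ(c)-o(m)} .
$$

*If $c=1$, the left side tends to $1$.*

*(c) With $w=2b^2/v$,*

$$
\sup_{\|\theta\|\le3b}\mathbb P_\theta\big(\|\hat\theta-\theta\|\ge3b\big)\ge\frac1{4m}\,e^{-w-2\sqrt{mw}} .
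$$

*Proof.* For any adaptive design, the likelihood ratio of $\theta$ against $0$ is

$$
\exp\big(\langle\theta,T\rangle-\tfrac12\theta^T\mathcal I\theta\big),\qquad T=\sigma^{-2}\sum_tY_tV_t. \tag{10}
$$

*(a)* Following Bickel [2], let the prior density $\pi$ be the square of the normalized first Dirichlet eigenfunction of the ball of radius $3b$. It vanishes on the boundary, and $\int\|\nabla\pi\|^2/\pi=4j_m^2/(9b^2)$.

The score $T-\mathcal I\theta$ is the terminal value of a martingale, and its second moment is $\mathbb E_\theta\operatorname{tr}\mathcal I$. The van Trees inequality [10] bounds the Bayes risk below by

$$
\frac{m^2}{\mathbb E\operatorname{tr}\mathcal I+\int\|\nabla\pi\|^2/\pi}.
$$

This gives (a).

*(b)* Rescale $\theta$ so that $v=2/9$. Then $\operatorname{tr}\mathcal I\le2m$. With $a=2/(3-c)\ge1$, we have

$$
9b^2=am,\qquad3cb^2=acm/3,\qquad3a-2=ac .
$$

Let $P_1$ and $P_a$ be the joint laws of parameter and data under the priors $\mathcal N(0,\mathbb I)$ and $\mathcal N(0,a\mathbb I)$. By (10), the posterior under $P_1$ is $\mathcal N(\mu,\Sigma)$, where $\Sigma=(\mathbb I+\mathcal I)^{-1}$ and $\mu=\Sigma T$. Thus

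$$
\Sigma\preceq\mathbb I,\qquad\operatorname{tr}\Sigma\ge\frac{m^2}{m+\operatorname{tr}\mathcal I}\ge\frac m3,\qquad\mathbb E\|\mu\|^2\le m .
$$

We define a third law $Q$ by inflating the posterior by a data-dependent factor. Draw the data as under $P_1$, draw an independent $Z\sim\mathcal N(0,\mathbb I)$, and set

$$
\theta=\mu+\sqrt s\,\Sigma^{1/2}Z,\qquad s=1+\frac{(a-1)m}{\operatorname{tr}\Sigma}\in[1,ac].
$$

We need three estimates under $Q$. Their error terms follow from Chebyshev's inequality, with constants depending only on $c$.

First, $\theta_1=\mu+\Sigma^{1/2}Z$ has law $\mathcal N(0,\mathbb I)$. Therefore

$$
\|\theta\|^2=\|\theta_1\|^2+(s-1)Z^T\Sigma Z+2(\sqrt s-1)\langle\mu,\Sigma^{1/2}Z\rangle=am+O_Q(\sqrt m). \tag{11}
$$

Second, project $\theta-\hat\theta$ orthogonally to a data-measurable unit vector $e$ parallel to $\mu-\hat\theta$. This gives

$$
\|\theta-\hat\theta\|^2\ge sZ^T\Sigma Z-s\langle e,\Sigma^{1/2}Z\rangle^2=s\operatorname{tr}\Sigma+O_Q(\sqrt m). \tag{12}
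$$

Here $s\operatorname{tr}\Sigma=\operatorname{tr}\Sigma+(a-1)m\ge acm/3$.

Third, comparing each of $Q$ and $P_a$ with $P_1$ yields

$$
\log\frac{dQ}{dP_a}=\frac{s-1}2\|Z\|^2-\frac m2\log s+\frac m2\log a-\frac{a-1}{2a}\|\theta\|^2 .
$$

The function $s-1-\log s$ increases on $[1,\infty)$. Using (11) and $s\le ac$, we get

$$
\log\frac{dQ}{dP_a}\le\frac m2\big(ac-a-\log c\big)+O_Q(\sqrt m)=mJ(c)+O_Q(\sqrt m). \tag{13}
$$

Let $E$ be the event that $\|\theta\|\le3(1+\epsilon)b$ and $\|\hat\theta-\theta\|\ge(1-\epsilon)\sqrt{3c}\,b$. By (11) and (12), $Q(E)\to1$. By (13), $P_a(E)\ge\frac12e^{-mJ(c)-m^{3/4}}$ for large $m$.

The supremum in (b) is at least $P_a(E)$. When $c=1$, we have $a=s=1$, so $P_a=Q$ and $P_a(E)\to1$.

*(c)* Under $\theta=0$, we have $\mathbb E\|T\|^2\le4m/(9v)$. So $\|T\|^2\le8m/(9v)$ with probability at least $1/2$.

For each such outcome, some index $i$ has $\mathcal I_{ii}\le4/(9v)$. At least one of the points $\pm3be_i$ is at distance $3b$ or more from $\hat\theta$. At that point, (10) is at least $e^{-w-2\sqrt{mw}}$. Hence

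$$
\sum_{\theta\in\{\pm3be_1,\dots,\pm3be_m\}}\mathbb P_\theta\big(\|\hat\theta-\theta\|\ge3b\big)\ge\tfrac12e^{-w-2\sqrt{mw}} .
$$

The sum has $2m$ terms, which proves (c). ∎

#### Proof of Theorem 2

The stated $\delta_0$ gives $dv_0=2b_0^2$ and $b_0^3=D/2$. Theorem 1(b) then gives the upper bound $3b_0^2=C^*$.

For the lower bound, choose $h_0$ so that $b^3=2(j_d/d)^2D_-/N$. Since $dv=D_-/(Nb)$, the bound in Lemma 4(a) equals

$$
\frac{3D_-}{2Nb}=\Big(\frac d{2j_d}\Big)^{2/3}\,3\Big(\frac{D_-}{2N}\Big)^{2/3}.
$$

Lemma 3 and the triangle inequality in $L^2$ transfer this bound to $\lambda^2\mathbb E\|\hat x-x^*\|^2$, up to $o(N^{-2/3})$. Finally, $D_-/D$ equals $1$ for Lap and $(d+2)/\sqrt{d(d+24)}$ for Fro. ∎

#### Proof of Theorem 3

For $y\ge0$, let $\Theta(y)=\sqrt{3c}\,(3-c)^{-1/3}$ with $c=J^{-1}(y)$. This function is positive and continuous, and $\Theta(y)\sim3(y/2)^{1/3}$ as $y\to\infty$. The target value in (4) is $\Theta(\ell/d)D^{1/3}$.

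It suffices to consider sequences of $(d,p)$ along which $\ell/d\to y\in[0,\infty]$. If $y<\infty$, then $d\to\infty$ and the class is Lap or Fro. In all three cases of the theorem, $D_-/D\to1$.

*Upper bound.* Take $c=J^{-1}((\ell+1)/d)$ and $\delta_0^6=d^2\sigma^2/((3-c)A^2)$. Then $dv_0=(3-c)b_0^2$ and $b_0^3=D/(3-c)$.

For $\|\beta\|\le b_0$, a Gaussian integral gives

$$
\mathbb E\exp\Big(\frac{c-1}{2cv_0}\|\beta+\sqrt{v_0}Z\|^2\Big)\le c^{d/2}\exp\Big(\frac{(c-1)b_0^2}{2v_0}\Big).
$$

By Markov's inequality,

$$
\mathbb P\big(\|\beta+\sqrt{v_0}Z\|^2\ge3cb_0^2\big)\le c^{d/2}e^{-(c-1)b_0^2/v_0}=e^{-dJ(c)}=p/e .
$$

Since $2p/e<p$, Theorem 1(c) yields

$$
\limsup_NN^{1/3}r_N(p)\le\Theta\big((\ell+1)/d\big)D^{1/3}=(1+o(1))\,\Theta(\ell/d)D^{1/3}.
$$

*Lower bound when $y<\infty$.* Fix $\epsilon\in(0,1)$. If $y=0$, take $c=1$. Otherwise, take any $c\in(1,J^{-1}(y))$.

Put $b'=b/(1+\epsilon)$, and choose $h_0$ so that $dv=(3-c)b'^2$. Then

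$$
b'^3=\frac{D_-}{(1+\epsilon)(3-c)N}.
$$

Apply Lemma 4(b) with $b'$ in place of $b$. For large $d$, the resulting probability exceeds $p$. If $y=0$, this is because it tends to $1$. If $y>0$, it is because $J(c)<y$. Lemma 3 now gives

$$
\liminf_NN^{1/3}r_N(p)\ge(1-\epsilon)\sqrt{3c}\,\Big(\frac{D_-}{(1+\epsilon)(3-c)}\Big)^{1/3}.
$$

Let $\epsilon\to0$ and $c\to J^{-1}(y)$.

*Lower bound when $y=\infty$.* Choose $h_0$ so that $w=2b^2/v=(1-\epsilon)\ell$. Then $b^3=wD_-/(2dN)$.

Since $m\le d=o(\ell)$, the probability in Lemma 4(c) eventually exceeds $e^{-\ell}=p$. For each of the three classes, Lemma 3 gives

$$
\liminf_NN^{1/3}r_N(p)\ge3\Big(\frac{(1-\epsilon)\ell D_-}{2d}\Big)^{1/3}.
$$

Letting $\epsilon\to0$ matches the upper bound. ∎

## 5 Conclusions and future work

An averaged smoothed functional algorithm attains the exact minimax constant at the rate $N^{-1/3}$. With spherical perturbations, this holds for the AMSE as the dimension grows, and for the confidence radius over Lap as $d+\log(1/p)$ grows. Under the entrywise assumption of [15], coordinate perturbations are exactly optimal at high confidence in every dimension.

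We have not determined the exact AMSE constant at a fixed dimension, where Theorem 2 leaves a gap of $(2j_d/d)^{2/3}<2.16$ for Lap. The exact AMSE constants for the entrywise class and for Hessians that are Lipschitz in the operator norm also remain open. So does the exact cost of not knowing the budget.
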